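# Dodging the bus: Random perturbations minimize all eigenvalue condition numbers up to polynomial factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a square matrix, or a regular matrix polynomial of degree at most $d$, whose eigenvalues are all simple. Let $B$ be any other input of the same format, possibly singular. Suppose that $\|B-Q\|$ is at most $L\ge1$ times the distance from $Q$ to the inputs that are singular or have a multiple eigenvalue. We prove that the $j$th smallest normwise eigenvalue condition number of $Q$ is at most $CdjL^2$ times that of $B$, with $C$ an absolute constant, and we locate the corresponding eigenvalues. The ratio $L$ may be arbitrarily large, and its exponent is optimal already for pencils. It follows that, at every input and every noise level, adding Gaussian noise or noise from a sufficiently fine grid is very likely to minimize all the ordered condition numbers at once over a ball containing the perturbation. The loss is a factor polynomial in the size, the degree and the inverse failure probability. Up to a factor of the same kind, these minima also govern the fluctuations of the perturbed eigenvalues, from above and from below.

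## 1 Introduction

The eigenvalues of a singular pencil can be sent anywhere by arbitrarily small perturbations, and yet the QZ algorithm tends to find them [19]. Lotz and Noferini [17] accounted for this by discarding a small set of perturbation directions and measuring the first-order sensitivity in the remaining ones. Their *weak condition number* describes one simple eigenvalue in the limit of vanishing perturbations.

A computation, however, takes place at a fixed precision $\epsilon$. At that precision the input cannot be told apart from its neighbours, which may have entirely different eigenvalues and condition numbers. Which of these neighbours does a typical computation resemble? And what marks out the exceptional perturbations?

A small example suggests the answers. For $T\ge1$ and $T\epsilon\le1/2$, consider

$$B(x)=\begin{bmatrix}x&0\\0&0\end{bmatrix},\qquad Q_T(x)=\begin{bmatrix}x&\epsilon\\ \epsilon&\epsilon/T\end{bmatrix}.\tag{1}$$

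The eigenvalue $0$ of $B$ moves to $T\epsilon$, where it has condition number $1+T^2$. A large $T$ therefore does a lot of damage. But deleting the corner entry of $Q_T$ creates a double eigenvalue at infinity, so the distance from $Q_T$ to an ill-posed problem is $T$ times smaller than the perturbation.

We show that damage can only occur in this way. An eigenproblem whose distance to ill-posedness is not much smaller than $\epsilon$ inherits the well-conditioned eigenvalues of *every* problem within distance $\epsilon$. Random perturbations keep such a distance. A typical perturbation therefore behaves like the best one.

Our contributions concern square problems and normwise perturbations. They are:

1. a deterministic inequality comparing the simple eigenvalues of two eigenproblems at any distance, together with their condition numbers, with constants independent of the matrix size (Theorem 3.1);
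2. a proof that noise with independent, sufficiently anticoncentrated entries minimizes all the ordered condition numbers over a ball, up to polynomial factors, and that these minima give two-sided estimates for the fluctuations of the whole spectrum (Theorem 5.1);
3. for matrices, a min–max formula in terms of pseudoeigenvectors that determines the same numbers up to polynomial factors (Theorem 6.1).

### 1.1 Related work

The analysis in [17] rests on the first-order expansions of De Terán and Dopico [11]; see [13, §14.4.1] for a recent account. It is observed in [17, §6] that the parameter governing the weak condition number is a lower bound for the limiting condition numbers of nearby regular problems. This is an infinitesimal trace of the best-case principle proved here. Kressner and Šain Glibić [16] use the condition numbers of a randomly perturbed problem to recognize true eigenvalues. Kressner and Plestenjak [15] compare weak condition numbers with the condition numbers produced by rank-completing methods such as [14]. These comparisons concern a simple eigenvalue of the input itself, whereas ours concern all simple eigenvalues of all its neighbours.

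The closest result at finite noise level is due to Banks, Kulkarni, Mukherjee and Srivastava [4, Theorem 1.5]. For $\|A\|\le1$, $0<\epsilon<1$, a normalized complex Ginibre matrix $G$ and an open set $\Omega$, they show that the eigenvalues of $A+\epsilon G$ satisfy

$$\mathbb E\sum_{\lambda\in\Omega}\kappa(\lambda)^2\le \frac{n^2\operatorname{area}(\Omega)}{\pi\epsilon^2}.$$

There are related results for real noise [3] and for pencils [10], and there is a deterministic regularization [8]. They guarantee condition numbers polynomial in $n/\epsilon$. Combined with the Bauer–Fike theorem [5], the displayed estimate also compares the *largest* condition number with its optimal value. That argument gives no control of a well-conditioned eigenvalue lying inside the inclusion disc of an ill-conditioned one, which is the usual situation near a singular pencil. Lipschitz estimates for condition numbers, as in [2], apply only in a neighbourhood free of ill-posed inputs, and so do not reach this situation either.

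Several of our tools are borrowed. Applying univalent function theory to a branch of roots goes back to Smale [18]. Colbrook [8, Lemma 2.1] applies Koebe's theorem to rank-one perturbations of matrices, as we do in Section 3.1. The link between separated pseudospectral components and the distance to a multiple eigenvalue was established by Alam and Bora [1]. Counting eigenvalues through the rank of a contour integral is familiar from Beyn's method [6]. That random inputs stay away from an algebraic ill-posed set is the theme of [7, 9].

### 1.2 Organization of the paper

Section 2 defines the condition numbers. Section 3 contains the deterministic inequality, on which the other results depend. Section 4 estimates the distance to ill-posedness after a random perturbation, and Section 5 combines the two. Section 6 gives the min–max formula, and Section 7 discusses limitations.

## 2 Classical, weak and best-case conditioning

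We work in two settings. Unless stated otherwise, every result holds in both. Vectors carry the Euclidean norm and constant matrices the spectral norm. We write $D(z,r)$ for an open disc.

In the **polynomial setting**, an input is $P(x)=P_0+\dots+P_dx^d$ with $P_k\in\mathbb C^{n\times n}$, and

$$\|P\|=\sum_k\|P_k\|.$$

We allow $P_d=0$ and assume $N:=nd\ge2$. A point $\mu\in\mathbb C$ is an eigenvalue if $\operatorname{rank}P(\mu)$ is less than the rank $r$ of $P$ over $\mathbb C(x)$. It is simple if it is a simple root of the greatest common divisor of the $r\times r$ minors. The eigenvalue $\infty$ corresponds to the eigenvalue $0$ of $\operatorname{rev}P(x)=x^dP(1/x)$. There are at most $N$ eigenvalues.

Distances between eigenvalues are measured by the chordal metric

$$\chi(z,z')=\frac{|z-z'|}{\sqrt{1+|z|^2}\sqrt{1+|z'|^2}}.$$

It is invariant under $z\mapsto1/z$ and satisfies

$$\tfrac14\min\{1,|z-z'|\}\le\chi(z,z')\le\min\{1,|z-z'|\}\qquad(|z|\le1).\tag{2}$$

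The ill-posed set $\Sigma$ consists of the polynomials that are singular or have a multiple eigenvalue, finite or infinite. It is the zero set of the discriminant of $\det P$, regarded as a binary form of degree $N$.

**Definition 2.1 (Condition number).** Let $\mu$ be a simple eigenvalue of a regular or singular polynomial $B$. If $|\mu|\le1$, put

$$\kappa(\mu;B)^{-1}=\max\{|u^*B'(\mu)v|:\ u^*B(\mu)=0,\ B(\mu)v=0,\ \|u\|=\|v\|=1\}.$$

If $|\mu|>1$, put $\kappa(\mu;B)=\kappa(1/\mu;\operatorname{rev}B)$.

For every finite $\mu$ and maximizing vectors $u,v$, this gives

$$\kappa(\mu;B)=\frac{\max\{1,|\mu|\}^{d-2}}{|u^*B'(\mu)v|}.\tag{3}$$

For regular $B$ this is the classical chordal condition number, within a factor $2$. For singular $B$ the maximum is positive and is attained at the eigenvector representatives of [17, §3]. When $|\mu|\le1$, the number $\kappa(\mu;B)$ agrees within a factor $\sqrt{d+1}$ with the parameter $\gamma_B^{-1}$ that governs the weak condition numbers of that paper.

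In the **matrix setting**, an input is $A\in\mathbb C^{n\times n}$ with $n\ge2$. We identify it with $xI-A$ and perturb only the constant coefficient. Here $d=1$ and $N=n$. We take $\chi(z,z')=|z-z'|$ and $\kappa(\mu;A)=1/|u^*v|$ for unit eigenvectors $u,v$. The set $\Sigma$ consists of the matrices with a multiple eigenvalue.

In either setting, let $\kappa_j(B)$ be the $j$th smallest condition number among the simple eigenvalues of $B$. Put $\kappa_j(B)=\infty$ if there are fewer than $j$ of them.

**Definition 2.2 (Best-case condition numbers).** The best-case condition numbers of an input $P$ at precision $\epsilon>0$ are

$$\kappa^{\rm b}_j(\epsilon)=\inf_{\|B-P\|\le\epsilon}\kappa_j(B),\qquad j=1,\dots,N,$$

where $B$ ranges over complex inputs.

These numbers are finite for every $P$, since $\Sigma$ has empty interior. Each is defined by its own nonconvex optimization problem, and it is not evident that a single $B$ comes close to solving all of them.

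## 3 A comparison inequality for eigenvalue condition numbers

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $Q\notin\Sigma$, let $\epsilon>0$, and put*

$$L=\max\Big\{1,\frac{\epsilon}{\operatorname{dist}(Q,\Sigma)}\Big\}.$$

*Let $B$ be any input with $\|B-Q\|\le\epsilon$, and let $\mu_1,\dots,\mu_m$ be distinct simple eigenvalues of $B$. Then there are distinct eigenvalues $\lambda_{\pi(1)},\dots,\lambda_{\pi(m)}$ of $Q$ such that, for every $j$,*

$$\chi(\lambda_{\pi(j)},\mu_j)\le Cdm\,L\epsilon\,\kappa(\mu_j;B),\qquad \kappa(\lambda_{\pi(j)};Q)\le Cdm\,L^2\,\kappa(\mu_j;B).$$

*In particular, $\kappa_j(Q)\le Cdj\,L^2\kappa_j(B)$ for $1\le j\le N$.*

The proof gives $C=2\cdot10^9$, a value we have not tried to improve. Nothing is assumed about the gaps between the eigenvalues of $B$, about its other eigenvalues, or about its singular part. The case $m=1$ gives a statement about rounding errors that involves no probability.

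**Corollary 3.2.** *Suppose that an algorithm applied to $P$ returns the eigenvalues of some $Q$ with $\|Q-P\|\le\epsilon$ and $\operatorname{dist}(Q,\Sigma)\ge\eta$, where $0<\eta\le\epsilon$. Then every simple eigenvalue $\mu$ of $P$ is within $Cd\,\kappa(\mu;P)\,\epsilon^2/\eta$ of a returned eigenvalue.*

A valid $\eta$ can be obtained from the eigenvalues and condition numbers of $Q$ by Lemma 4.1 below.

**Example 3.3.** Both exponents of $L$ are optimal for $2\times2$ pencils. Take the pencils (1) and put $\tau=\epsilon/T$. Then $\|Q_T-B\|\le2\epsilon$ and $\kappa(0;B)=1$. The eigenvalues of $Q_T$ are $T\epsilon$ and $\infty$, with condition numbers $1+T^2$ and $1/\tau\ge2T^2$.

Let $\|F\|\le\tau/20$. Since $\epsilon^2\le\tau/2$ and $\tau\le\epsilon\le1/2$, on $|x|=1$ we have

$$|\det(Q_T+F)(x)-\tau x|\le\frac{\tau}{20}+\frac{\tau}{20}\cdot\frac{21\tau}{20}+\Big(\frac{21\epsilon}{20}\Big)^2<\tau .$$

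By Rouché's theorem, exactly one of the two eigenvalues of $Q_T+F$ lies in the unit disc. Hence $\tau/20\le\operatorname{dist}(Q_T,\Sigma)\le\tau$, and Theorem 3.1 applies at radius $2\epsilon$ with $2T\le L\le40T$. Both eigenvalues of $Q_T$ have condition number at least $T^2$ and chordal distance at least $T\epsilon/2$ from $0$.

The proof of Theorem 3.1 takes the rest of this section. We first confine the large values of $Q^{-1}$ to disjoint discs. We then show that no large disc comes near a well-conditioned eigenvalue of $B$. This yields an approximate quadrature rule whose nodes are eigenvalues of $Q$, and a rank argument turns these rules into a matching.

### 3.1 Rank-one perturbations

In Sections 3.1 and 3.2, $\Sigma$ denotes the ill-posed set of the polynomial setting, and all distances in $\mathbb C$ are Euclidean.

We use two theorems of Koebe [12, Chapter 2]. If $h$ is holomorphic and injective on $D(0,\tau)$, then

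$$h(D(0,\tau))\supseteq D\Big(h(0),\frac{\tau|h'(0)|}4\Big),\qquad |h(s)-h(0)|\le\frac{|h'(0)|\,|s|}{(1-|s|/\tau)^2}.\tag{4}$$

For a finite eigenvalue $\lambda_i$ of $Q\notin\Sigma$, let $y_i$ and $w_i$ be unit left and right eigenvectors. Put

$$g_i=y_i^*Q'(\lambda_i)w_i\ne0,\qquad c_i=1/|g_i|.$$

By Keldysh's theorem (see [6]), $Q^{-1}$ has a simple pole at $\lambda_i$ with residue $S_i=w_iy_i^*/g_i$.

**Lemma 3.4.** *Let $F$ be a constant matrix of rank one such that $Q+sF\notin\Sigma$ for $|s|<\tau$. Each finite eigenvalue $\lambda_i$ continues to a holomorphic eigenvalue branch $h_i:D(0,\tau)\to\mathbb C$ with $h_i'(0)=-y_i^*Fw_i/g_i$. These branches give all finite eigenvalues of $Q+sF$. A nonconstant branch is injective and omits the other eigenvalues of $Q$.*

*Proof.* The eigenvalues remain simple, so they form $N$ holomorphic maps from the disc to the Riemann sphere, with disjoint graphs. The leading coefficient does not depend on $s$. Thus $\infty$ is either a constant branch or never an eigenvalue.

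Since $F$ has rank one, $\det(Q(z)+sF)$ is affine in $s$. A point that is an eigenvalue for two values of $s$ is therefore an eigenvalue for all $s$. It is then a constant branch, which no other branch meets. This proves the last assertion. The derivative is the usual first-order formula. ∎

For the rest of Sections 3.1 and 3.2, we assume that

$$Q+F\notin\Sigma\quad\text{for every constant matrix }F\text{ with }\|F\|<\eta.\tag{5}$$

For each finite eigenvalue put

$$\rho_i=\eta c_i/16,\qquad D_i=D(\lambda_i,\rho_i),\qquad 2D_i=D(\lambda_i,2\rho_i).$$

**Lemma 3.5.** *Under assumption (5), the following hold.*

*(a) The discs $2D_i$ are pairwise disjoint.*

*(b) $\|Q(z)^{-1}\|\le20/\eta$ for $z\in\mathbb C\setminus\bigcup_iD_i$.*

*(c) On $D_i$ we have $Q(z)^{-1}=S_i/(z-\lambda_i)+H_i(z)$, where $H_i$ is holomorphic and $\|H_i(z)\|\le36/\eta$.*

*(d) If a closed disc of radius $r\le\rho_i/36$ meets $D_i$, then there is a constant matrix $F$ with $\|F\|\le\eta/72$ such that $\|(Q(z)+F)^{-1}\|\le360/\eta$ throughout that disc.*

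*Proof.* (a) Apply Lemma 3.4 with $F=y_iw_i^*$. The first part of (4) gives $|\lambda_i-\lambda_l|\ge4\rho_i$ for $l\ne i$.

(b) Suppose $\sigma_{\min}(Q(z))\le\eta/20$. Then $z$ is an eigenvalue of $Q+sF$ for some $F$ of rank one and norm one, and some $|s|\le\eta/20$. So $z=h_i(s)$ for some $i$. The second part of (4) gives $|z-\lambda_i|\le20\eta c_i/361<\rho_i$.

(c) On $\partial D_i$ we have $\|H_i\|\le20/\eta+16/\eta$. Now apply the maximum principle.

(d) Suppose first that the disc misses $D(\lambda_i,\rho_i/18)$. It lies in $2D_i$, so (a)–(c) bound $\|Q^{-1}\|$ on it by $(288+36)/\eta$. Take $F=0$.

Otherwise the disc lies in $\{|z-\lambda_i|\le\rho_i/9\}$. Put $s=\eta/72$ and $F=s\,y_iw_i^*$. For $z\ne\lambda_i$ in the disc, put

$$\phi=\frac1{g_i(z-\lambda_i)},\qquad W=I+s\phi\,w_iw_i^* .$$

Then $|s\phi|\ge2$, so $\|W^{-1}\|\le1$ and $|\phi/(1+s\phi)|\le2/s$. From $Q^{-1}(Q+F)=W+sH_iy_iw_i^*$ we obtain

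$$(Q+F)^{-1}=\big(I+sW^{-1}H_iy_iw_i^*\big)^{-1}\Big(\frac{\phi}{1+s\phi}\,w_iy_i^*+W^{-1}H_i\Big).$$

Since $s\|H_i\|\le1/2$, the norm of the right-hand side is at most $2\big(2/s+1/(2s)\big)=360/\eta$. The bound extends to $z=\lambda_i$ by continuity of the smallest singular value. ∎

### 3.2 An approximate quadrature rule

Let $B$ be any matrix polynomial of the same size. Suppose that $\mu\in\mathbb C$ and unit vectors $u,v$ satisfy

$$u^*B(\mu)=0,\qquad B(\mu)v=0,\qquad\gamma:=|u^*B'(\mu)v|>0 .$$

Let $\epsilon=L\eta$ with $L\ge1$. We compare $B$ with a regular polynomial $\tilde Q$ through the identity

$$B-B\tilde Q^{-1}B=\Delta-\Delta\tilde Q^{-1}\Delta,\qquad\Delta=\tilde Q-B.\tag{6}$$

The left side retains the first-order behaviour of $B$ at $\mu$. The right side is small wherever $\tilde Q^{-1}$ is of order $1/\eta$. Neither side involves an inverse of $B$.

**Lemma 3.6.** *Let $r\ge400L\epsilon/\gamma$, and suppose $\|Q(z)-B(z)\|\le\epsilon$ for $|z-\mu|\le r$. Then every disc $D_i$ that meets $\overline{D(\mu,r)}$ has $\rho_i<36r$.*

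*Proof.* Suppose not. Take $F$ from Lemma 3.5(d) and put $\tilde Q=Q+F$. The function $f=u^*(B-B\tilde Q^{-1}B)v$ is holomorphic on the closed disc. By (6),

$$|f|\le\tfrac{73}{72}\,\epsilon+360\big(\tfrac{73}{72}\big)^2L\epsilon<400L\epsilon$$

there. Both $u^*B$ and $Bv$ vanish at $\mu$, so $|f'(\mu)|=\gamma$. Cauchy's estimate gives $\gamma<400L\epsilon/r$, a contradiction. ∎

**Proposition 3.7.** *Let $R\ge200L\epsilon/\gamma$, and suppose $\|Q(z)-B(z)\|\le\epsilon$ on $D(\mu,220R)$. Let $\mathcal I=\{i:|\lambda_i-\mu|<2R\}$. Then*

$$c_i\le1152R/\eta\qquad(i\in\mathcal I).$$

*Moreover, there are numbers $\alpha_i$, $i\in\mathcal I$, with the following property. Let $\tilde v$ be any unit vector, and let $\ell$ be any nonzero scalar polynomial such that $b=B\tilde v/\ell$ is a polynomial vector and*

$$\int_{D(\mu,220R)}\frac{\mathrm dA(z)}{|\ell(z)|}\le8\pi\cdot220R,\tag{7}$$

*where $\mathrm dA$ is area measure. Then*

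$$\Big|u^*b(\mu)-\sum_{i\in\mathcal I}\alpha_i\,y_i^*b(\lambda_i)\Big|\le4\cdot10^4\,\frac{L\epsilon}R.\tag{8}$$

*Proof.* By Lemma 3.6 with $r=2R$, every $D_i$ that meets $D(\mu,2R)$ has $\rho_i<72R$. This proves the bound on $c_i$. It also shows that $2D_i\subseteq D(\mu,220R)$ for these discs.

Define a polynomial row vector and a rational function by

$$a(z)=\frac{u^*B(z)}{z-\mu},\qquad\Phi=u^*(I-BQ^{-1})\,b=\frac{u^*(B-BQ^{-1}B)\tilde v}{\ell}.$$

Then $aQ^{-1}b=(u^*b-\Phi)/(z-\mu)$. Integrating over a circle that contains no eigenvalue of $Q$ gives

$$\sum_{|\lambda_i-\mu|<r}\frac{a(\lambda_i)w_i}{g_i}\;y_i^*b(\lambda_i)=u^*b(\mu)-\frac1{2\pi\mathrm i}\oint_{|z-\mu|=r}\frac{\Phi(z)}{z-\mu}\,\mathrm dz .$$

Average this identity over $r\in[R,2R]$. The left side becomes $\sum_{i\in\mathcal I}\alpha_iy_i^*b(\lambda_i)$, with coefficients that do not depend on $\tilde v$ or $\ell$. The error in (8) is at most

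$$\frac1{2\pi R^2}\int_{D(\mu,2R)}|\Phi|\,\mathrm dA.\tag{9}$$

Let $G=D(\mu,220R)\setminus\bigcup_iD_i$. By (6) and Lemma 3.5(b), we have $|\Phi|\le21L\epsilon/|\ell|$ on $G$.

It remains to treat the discs. The first formula for $\Phi$ shows that $(z-\lambda_i)\Phi(z)$ is holomorphic on $2D_i$. The circular means of its modulus are therefore nondecreasing. Equivalently, $\oint_{|z-\lambda_i|=s}|\Phi|\,|\mathrm dz|$ is nondecreasing for $0<s<2\rho_i$. Hence

$$\int_{D_i}|\Phi|\,\mathrm dA\le\int_{2D_i\setminus D_i}|\Phi|\,\mathrm dA .$$

For the discs that meet $D(\mu,2R)$, the rings $2D_i\setminus D_i$ are disjoint subsets of $G$. Consequently,

$$\int_{D(\mu,2R)}|\Phi|\,\mathrm dA\le2\int_G|\Phi|\,\mathrm dA\le42L\epsilon\cdot1760\pi R .$$

So (9) is at most $36960\,L\epsilon/R$. ∎

### 3.3 Proof of Theorem 3.1

We begin with the polynomial setting. Put $\eta=\epsilon/L$, so that (5) holds for both $Q$ and $\operatorname{rev}Q$. Let $u_j,v_j$ attain the maximum in Definition 2.1 for $\mu_j$, and put

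$$\gamma_j=\kappa(\mu_j;B)^{-1},\qquad R_j=4\cdot10^5\,\frac{mL\epsilon}{\gamma_j},\qquad J=\{j:220R_j\le1/d\}.$$

*Step 1: a matrix of samples.* For finite $\mu_k$ let $\ell_k(x)=(x-\mu_k)/\max\{1,|\mu_k|\}$, and for $\mu_k=\infty$ let $\ell_k=1$. Then $b_k=Bv_k/\ell_k$ is a polynomial vector of degree at most $d-1$. We reverse $\ell_k$ with respect to degree $1$, and $b_k$ with respect to degree $d-1$. Define the $N\times|J|$ matrix $\beta$ by

$$\beta_{ik}=\begin{cases}y_i^*\,b_k(\lambda_i)&\text{if }\lambda_i\ne\infty,\\ y_i^*\,(\operatorname{rev}b_k)(0)&\text{if }\lambda_i=\infty,\end{cases}\qquad k\in J,$$

where in the second case $y_i$ is a unit left null vector of $Q_d$.

*Step 2: an approximate left inverse.* Fix $j\in J$ with $|\mu_j|\le1$, and put $R'=220R_j\le1/d$. On $D(\mu_j,R')$ we have

$$\|Q(z)-B(z)\|\le(1+1/d)^d\epsilon\le3\epsilon.$$

Every $\ell_k$ satisfies (7). If $|\mu_k|\le4$, this holds because the integral of $1/|z-\mu_k|$ over any disc of radius $R'$ is at most $2\pi R'$. Otherwise $|\ell_k|\ge1/2$ on the disc, and the integral is at most $2\pi R'^2\le2\pi R'$.

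Apply Proposition 3.7 with $3\epsilon$ and $3L$ in place of $\epsilon$ and $L$. Extending the coefficients by zero, we obtain a row $(\alpha_{ji})_{i=1}^N$ such that

$$\Big|u_j^*b_k(\mu_j)-\sum_i\alpha_{ji}\beta_{ik}\Big|\le\frac{0.9\,\gamma_j}m\qquad(k\in J).\tag{10}$$

For $k\ne j$ we have $u_j^*b_k(\mu_j)=0$, since $u_j^*B(\mu_j)=0$ and $\ell_k(\mu_j)\ne0$. For $k=j$ its modulus is $\gamma_j$. The proposition, together with (2) and (3), also gives

$$\alpha_{ji}\ne0\quad\Longrightarrow\quad\chi(\lambda_i,\mu_j)\le2R_j\ \text{ and }\ \kappa(\lambda_i;Q)\le3c_i\le3456\,R_j/\eta.\tag{11}$$

If $j\in J$ and $|\mu_j|>1$, apply the same argument to the reversed polynomials at $1/\mu_j$. Up to a factor of modulus one, $\operatorname{rev}\ell_k$ is the linear factor that Step 1 assigns to $1/\mu_k$. For finite $\lambda_i\ne0$ we have

$$y_i^*(\operatorname{rev}b_k)(1/\lambda_i)=\lambda_i^{1-d}\beta_{ik}.$$

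The factor $\lambda_i^{1-d}$ does not depend on $k$ and can be absorbed into $\alpha_{ji}$. We thus obtain (10) for the same matrix $\beta$, with $u_j^*(\operatorname{rev}b_k)(1/\mu_j)$ as the first term. This term again has modulus $\gamma_j$ for $k=j$ and vanishes otherwise. The bounds on $\chi$ and $\kappa$ in (11) are invariant under reversal.

*Step 3: the matching.* By (10), the square matrix $\alpha\beta$ is strictly diagonally dominant by rows. So $\alpha$ has full row rank and has a nonzero minor of order $|J|$. A nonzero term in the expansion of this minor gives an injection $\pi:J\to\{1,\dots,N\}$ with $\alpha_{j\pi(j)}\ne0$. The required bounds for $j\in J$ follow from (11).

*Step 4: the remaining indices.* Every eigenvalue of $Q$ satisfies $\kappa(\lambda_i;Q)\le2/\eta$. To see this, we may assume by reversal that $|\lambda_i|\le1$. The polynomial

$$\tilde Q(x)=Q(x)-g_i(x-\lambda_i)\,y_iw_i^*$$

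has the same null vectors as $Q$ at $\lambda_i$, and $y_i^*\tilde Q'(\lambda_i)w_i=0$. Hence $\tilde Q\in\Sigma$ and $\eta\le2|g_i|$.

Since $m\le N$, we can extend $\pi$ to an injection on $\{1,\dots,m\}$. For $j\notin J$ we have $1<220dR_j$, and so

$$\chi(\lambda_{\pi(j)},\mu_j)\le220\,dR_j,\qquad\kappa(\lambda_{\pi(j)};Q)\le440\,dR_j/\eta .$$

This completes the matching in the polynomial setting.

In the matrix setting, (5) holds for the associated pencil, and $\|Q(z)-B(z)\|\le\epsilon$ on all of $\mathbb C$. Take $J=\{1,\dots,m\}$ and $\ell_k=x-\mu_k$, which satisfies (7) for every $R$. Steps 1–3 then apply without reversal, with $\kappa(\lambda_i;Q)=c_i$.

The last assertion of the theorem follows by taking the $j$ best-conditioned simple eigenvalues of $B$. ∎

## 4 Probabilistic analysis of the distance to ill-posedness

We need a lower bound on $\operatorname{dist}(P+E,\Sigma)$ that is proportional to the noise level and independent of $P$. We start with a form of the Bauer–Fike theorem.

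**Lemma 4.1.** *If $Q\notin\Sigma$, then*

$$\operatorname{dist}(Q,\Sigma)\ge\min_{i\ne l}\frac{\chi(\lambda_i,\lambda_l)}{2N\kappa(\lambda_i;Q)}.$$

*Proof.* In the polynomial setting we may assume, by continuity, that neither $0$ nor $\infty$ is an eigenvalue. Then $Q(z)^{-1}=\sum_iS_i/(z-\lambda_i)$. By (3), we have $c_i\le\kappa(\lambda_i;Q)\sqrt{1+|\lambda_i|^2}$, and so

$$\|Q(z)^{-1}\|\le\sum_i\frac{\kappa(\lambda_i;Q)}{\chi(z,\lambda_i)}.$$

We use this bound for $|z|\le1$, and its analogue for $\operatorname{rev}Q$ on the rest of the sphere. In the matrix setting we use it on all of $\mathbb C$.

It follows that, for any perturbation $F$, every zero of $\det(Q+F)$ lies in one of the sets

$$\{z:\chi(z,\lambda_i)\le N\|F\|\,\kappa(\lambda_i;Q)\}.$$

If $\|F\|$ is smaller than the stated minimum, these $N\ge2$ closed sets are disjoint. They cannot cover the sphere, so $Q+sF$ is regular for $0\le s\le1$. By continuity in $s$, each set contains exactly one eigenvalue of $Q+F$. ∎

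Let $E$ be a random perturbation whose scalar coefficients $\xi$ are independent. They may be real or complex, continuous or discrete. Put

$$p(t)=\max_\xi\ \sup_{a\in\mathbb C}\ \mathbb P\{|\xi-a|\le t\}.$$

**Proposition 4.2.** *Fix an input $P$, points $z_1,\dots,z_N$, and $t>0$. With probability at least $1-12n^2Np(t)$, the input $Q=P+E$ satisfies*

$$\operatorname{dist}(Q,\Sigma)\ge\frac t{32nN},\qquad\chi(\lambda_i,z_l)\ge\frac{t\,\kappa(\lambda_i;Q)}{16n}\quad\text{for all }i,l.$$

*Proof.* Consider the polynomial setting. Let $Z=\{z_1,\dots,z_N,0,\infty\}$ and

$$\Psi(Q)=\operatorname{disc}(\det Q)\prod_{z\in Z}\det Q(z),$$

where $Q(\infty)$ means $Q_d$. Diagonal examples show that $\Psi$ is a nonzero polynomial in the coefficients of $Q$. The discriminant has degree $2N-2$, and $\det Q$ is affine in each scalar coefficient. So $\Psi$ has degree at most $4N$ in each coefficient, and total degree at most $4nN$. The Schwartz–Zippel argument, which needs only independence and a bound on the atoms, gives

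$$\mathbb P\{\Psi(Q)=0\}\le4nNp(t).$$

Now fix one of the $2n^2$ entries of $Q_0$ and $Q_d$, and condition on all other coefficients. As a function of this entry, $\Psi$ either vanishes identically or has at most $4N$ zeros. The first case implies $\Psi(Q)=0$. In the second, the entry lies within $t$ of a zero with probability at most $4Np(t)$. Thus, outside an event of probability at most $12n^2Np(t)$, no change of size less than $t$ in a single entry of $Q_0$ or $Q_d$ makes $\Psi$ vanish.

Suppose that this holds and that $|\lambda_i|\le1$. Choose coordinate vectors $e_a,e_b$ with $|y_i^*e_a|\,|e_b^*w_i|\ge1/n$, and apply Lemma 3.4 with $F=e_ae_b^*$. The branch $h_i$ has $|h_i'(0)|\ge\kappa(\lambda_i;Q)/n$. It omits $Z$ and the other eigenvalues of $Q$. Since $0\in Z$, it follows from (4) and (2) that

$$\frac{t\,\kappa(\lambda_i;Q)}{4n}\le\min\{1,|\lambda_i-z|\}\le4\chi(\lambda_i,z)$$

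for every $z\in Z\cup\{\lambda_l:l\ne i\}$. For $|\lambda_i|>1$, reversal gives the same bound on $\chi$. Lemma 4.1 completes the proof.

In the matrix setting, take $Z=\{z_1,\dots,z_N\}$ and vary the $n^2$ entries of the matrix. Then (4) directly gives $t\,\kappa(\lambda_i;Q)\le4n|\lambda_i-z|$ for every eigenvalue. ∎

## 5 Weak conditioning at finite precision

In the next theorem, $P$ may be singular, defective or arbitrarily close to either, and $\epsilon$ need not be small.

**Theorem 5.1.** *Let $P$ be any input, let $E$ have independent scalar coefficients, and let $0<t\le\epsilon$. Put*

$$\delta=\mathbb P\{\|E\|>\epsilon\}+12n^2Np(t),\qquad K=192^2\,C\,N^5(\epsilon/t)^2 .$$

*There are points $z_1,\dots,z_N$, depending only on $P$ and $\epsilon$, such that the following holds with probability at least $1-\delta$. The input $Q=P+E$ has $N$ simple eigenvalues. If they are numbered by increasing condition number, then:*

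*(a) For every $j$,*

$$\kappa_j^{\rm b}(\epsilon)\le\kappa(\lambda_j;Q)\le K\,\kappa_j^{\rm b}(\epsilon).$$

*(b) There is a permutation $\pi$ such that, for every $j$,*

$$K^{-1}\epsilon\,\kappa(\lambda_j;Q)\le\chi(\lambda_j,z_{\pi(j)})\le K\epsilon\,\kappa(\lambda_j;Q).$$

*(c) For every $B$ with $\|B-P\|\le\epsilon$ and every $\hat Q$ with $\|\hat Q-Q\|\le t/(64nN)$, there is an injection $\mu\mapsto\hat\lambda$ from the simple eigenvalues of $B$ to those of $\hat Q$ such that*

$$\chi(\hat\lambda,\mu)\le K\epsilon\,\kappa(\mu;B),\qquad\kappa(\hat\lambda;\hat Q)\le K\,\kappa(\mu;B).$$

Parts (a) and (b) identify the best-case condition numbers as weak condition numbers for the whole spectrum at precision $\epsilon$. Once an event of probability $\delta$ is discarded, the $j$th eigenvalue deviates from a fixed spectrum by $\epsilon\kappa_j^{\rm b}(\epsilon)$, up to powers of $K$. No other fixed spectrum does substantially better, because Proposition 4.2 gives the lower bound for any $N$ points chosen in advance.

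In part (c), both $B$ and $\hat Q$ may depend on the noise. In particular, $\hat Q-Q$ can be the backward error of a solver, and nothing is assumed about it except its size.

**Example 5.2.** Fix a failure probability $\delta_0\in(0,1)$ and any noise level $\sigma>0$.

- Suppose the coefficients are centred real or complex Gaussians of variance $\sigma^2$. Then $p(t)\le t/\sigma$ and $\mathbb E\|E\|\le(d+1)n\sigma$. Take $\epsilon=2(d+1)n\sigma/\delta_0$ and $t=\sigma\delta_0/(24n^2N)$.
- Suppose the coefficients are uniform on $\{\sigma k/M:k\in\mathbb Z,\ |k|\le M\}$, where $M=\lceil6n^2N/\delta_0\rceil$. Take $\epsilon=(d+1)n\sigma$ and $t=\sigma/(3M)$. Then $\|E\|\le\epsilon$ always, and $p(t)=1/(2M+1)$.

In both cases $\delta\le\delta_0$, and $K$ is bounded by a fixed polynomial in $N/\delta_0$ that depends on neither $P$ nor $\sigma$.

*Proof of Theorem 5.1.* Let $P_*$ maximize the distance to $\Sigma$ over the closed ball of radius $\epsilon$ about $P$. Then $P_*\notin\Sigma$, and we let $z_1,\dots,z_N$ be its eigenvalues. With probability at least $1-\delta$, we have $\|E\|\le\epsilon$ and the conclusions of Proposition 4.2 hold. We work on this event and put $L_0=192nN\epsilon/t$.

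For (c), note that $\|B-\hat Q\|\le3\epsilon$ and $\operatorname{dist}(\hat Q,\Sigma)\ge t/(64nN)$. So Theorem 3.1 applies at radius $3\epsilon$, with $L\le L_0$ and $m\le N$. Both bounds follow, because $dn^2\le N^2$ gives

$$3CdNL_0\le CdNL_0^2\le K .$$

Taking $\hat Q=Q$ in (c) gives $\kappa_j(Q)\le K\kappa_j(B)$ for every $B$ in the ball. This is the upper bound in (a). The lower bound holds because $Q$ itself lies in the ball.

For (b), the choice of $P_*$ gives $\operatorname{dist}(P_*,\Sigma)\ge\operatorname{dist}(Q,\Sigma)$, and $\|P_*-Q\|\le2\epsilon$. Apply Theorem 3.1 with $P_*$ in the role of $Q$, with $Q$ in the role of $B$, and with $m=N$. This provides the permutation and the upper bound. The lower bound follows from Proposition 4.2, since $K\ge16n\epsilon/t$. ∎

The best-case condition numbers also depend tamely on the precision, with an exponent that does not grow with the size of the problem.

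**Corollary 5.3.** *There is an absolute constant $c$ such that every closed ball of radius $\epsilon$ contains an input at distance at least $\epsilon N^{-c}$ from $\Sigma$. Moreover, for every $P$, every $j$ and every $T\ge1$,*

$$\kappa^{\rm b}_j(\epsilon)\le\kappa^{\rm b}_j(\epsilon/T)\le4Cdj\,N^{2c}\,T^2\,\kappa^{\rm b}_j(\epsilon).$$

*Proof.* The first claim follows from Proposition 4.2, using the grid noise of Example 5.2 with $\delta_0=1/2$. Choose such an input $Q$ in the ball of radius $\epsilon/T$ about $P$. Every $B$ within $\epsilon$ of $P$ is within $2\epsilon$ of $Q$, so Theorem 3.1 applies with $L\le2TN^c$. ∎

## 6 Estimating the best-case condition numbers of a matrix

In the matrix setting, the numbers $\kappa^{\rm b}_j(\epsilon)$ can be described without perturbing the input $A$. Define the sets of left and right pseudoeigenvectors

$$\mathcal U=\{u:\|u\|=1,\ \min_z\|u^*(A-zI)\|\le\epsilon\},\qquad\mathcal V=\{v:\|v\|=1,\ \min_z\|(A-zI)v\|\le\epsilon\}.$$

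The following numbers measure how well the pairing between these sets can be approximated in low rank:

$$a_j(\epsilon)=\inf_{\operatorname{rank}X<j}\ \sup_{u\in\mathcal U,\ v\in\mathcal V}|u^*(I-X)v| .$$

**Theorem 6.1.** *In the matrix setting, let $\|\tilde A-A\|\le\epsilon$ and $\tilde A\notin\Sigma$. Put $L=\max\{1,\epsilon/\operatorname{dist}(\tilde A,\Sigma)\}$. Then every $v\in\mathcal V$ has coordinates of modulus at most $73L$ in a basis of unit eigenvectors of $\tilde A$. Moreover, for every $j$,*

$$\frac1{j\,a_j(\epsilon)}\le\kappa_j^{\rm b}(\epsilon)\le\kappa_j(\tilde A)\le\frac{n\,(73L)^2}{a_j(\epsilon)}.$$

By Corollary 5.3, we can choose $\tilde A$ with $L\le n^c$. Thus $1/a_j(\epsilon)$ determines $\kappa^{\rm b}_j(\epsilon)$ within a factor polynomial in $n$. By Theorem 5.1, it then also predicts the $j$th condition number of a random perturbation.

*Proof.* Apply Lemma 3.5 to $Q(x)=xI-\tilde A$ with $\eta=\epsilon/L$. The residues $S_i$ are now the spectral projectors, and $\|S_iv\|$ is the modulus of the $i$th coordinate of $v$.

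Given $v\in\mathcal V$, choose $z$ with $\|Q(z)v\|\le2\epsilon$. If $z\notin D_i$, then the identity $S_iQ(z)=(z-\lambda_i)S_i$ gives

$$\|S_iv\|\le2\epsilon c_i/\rho_i=32L.$$

If $z\in D_i$, then the identity $I=S_i+H_i(z)Q(z)$ gives $\|S_iv\|\le1+72L$. This proves the first assertion. In the same way, $\|u^*S_i\|\le73L$ for $u\in\mathcal U$.

Since $S_i$ has rank one and norm $c_i$,

$$|u^*S_iv|=\frac{\|u^*S_i\|\,\|S_iv\|}{c_i}\le\frac{(73L)^2}{c_i}.$$

Order the $c_i$ increasingly and take $X=\sum_{i<j}S_i$. This gives $a_j(\epsilon)\le n(73L)^2/\kappa_j(\tilde A)$, which is the last inequality. The middle one holds by definition.

For the first inequality, let $\|B-A\|\le\epsilon$ with $\kappa_j(B)<\infty$. Let the columns of $U$ and $V$ be unit left and right eigenvectors for the $j$ best-conditioned simple eigenvalues of $B$. These columns lie in $\mathcal U$ and $\mathcal V$, respectively. The matrix $U^*V$ is diagonal, with smallest singular value $1/\kappa_j(B)$. If $\operatorname{rank}X<j$, it follows that $\|U^*(I-X)V\|\ge1/\kappa_j(B)$. So some entry of this $j\times j$ matrix has modulus at least $1/(j\kappa_j(B))$. Take the infimum over $X$ and then optimize over $B$. ∎

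## 7 Conclusions and outlook

For square eigenproblems under normwise perturbations, two conclusions emerge.

1. The exceptional perturbations have a description that does not depend on the input. A perturbation can spoil a well-conditioned simple eigenvalue only by landing much closer to $\Sigma$ than its own size.
2. Away from such perturbations, all ordered condition numbers are within polynomial factors of the best available at that precision.

These conclusions rely on the structure of the eigenproblem. Consider the polynomial system $\gamma x=e_1$, $\gamma y-x^2=e_2$, with data $(e_1,e_2)$ and fixed $\gamma>0$. It has a unique simple solution for all data. The condition number is $1/\gamma$ at the origin and at least $2|e_1|/\gamma^3$ elsewhere, so no comparison uniform in $\gamma$ is possible. Structured perturbations can also break the principle. If only the off-diagonal entries of

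$$\begin{bmatrix}x&e_1\\e_2&1\end{bmatrix}$$

may vary, then the eigenvalue $e_1e_2$ has structured condition number zero at the origin and positive everywhere else.

Several questions remain. Our constants are far too large for numerical error estimates, and in the first-order regime the bounds of [17] are much sharper. We do not know the optimal $K$ for Gaussian noise, or whether the factor $m$ in Theorem 3.1 is needed. Theorem 5.1 requires $p(t)$ to be small compared with $1/(n^2N)$, so it does not cover random signs. Finally, we do not prove that the rounding errors of QZ alone keep the computed problem away from $\Sigma$. That condition can be checked afterwards by Lemma 4.1, or enforced with high probability by adding noise beforehand.
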